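# The Limits of Conflict Inequalities for the m-Cost ATSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The v0-cut and the nested conflict inequalities, Helmberg's two nontrivial classes of facets for the m-Cost ATSP, have a common form: a machine that enters a job $s$ from a set $T$ must use an arc of a set $K$. We call every valid inequality of this form a *conflict inequality*. Its *depth* is the number of arcs of $K$ that leave the depot. We show that the two known classes imply all conflict inequalities of depth zero. The nested conflict inequalities are NP-hard to separate for $m\ge2$ machines, but for $n$ jobs a linear program of size $O(mn^4)$ implies all of them.

The main result shows how far this can be continued. For $m\ge 2$, $r\le n$ and any fixed $\rho>1$, some linear relaxation of size $m\,2^{O(r\log r)}n^7$ enforces all conflict inequalities of depth at most $r$ within a factor $\rho$. Every relaxation with this property has size $2^{\Omega(r/\log r)}$. The lower bound is unconditional and allows arbitrary additional variables. It holds already for facets with coefficients $0,\pm1$, only one of which is positive. It rests on an approximate version, proved here, of a nonnegative rank bound of Göös, Jain and Watson.

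## 1 Introduction

Scheduling jobs on non-identical machines with sequence dependent setup times leads to a multi traveling salesman problem with separate arc costs for each salesman. Helmberg [13] studied this problem, the m-Cost ATSP, through its one machine subproblem, a relative of the prize collecting TSP [3]. He obtained two nontrivial classes of facets. The v0-cut inequalities can be separated in polynomial time. The nested conflict inequalities were violated by most of the fractional solutions he inspected. He gave no separation algorithm for them and left open whether they have a counterpart for the ATSP.

Both classes say that a machine entering $s$ from $T$ must use an arc of $K$. In both, the reason is found on the way from $s$ back to the depot. It is natural to look for more facets of this simple form, taking the way to $s$ into account as well. We ask how many of them a linear program of polynomial size can enforce. The answer is governed by the depth, the number of arcs of $K$ that leave the depot.

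Our results, for $m\ge2$, are the following. At depth zero Helmberg's list is complete. Separating his second class is NP-hard, and this class contains one-machine versions of one family of $D_k$ inequalities of the ATSP. Every constant depth can be enforced exactly by a relaxation of polynomial size. Within any fixed factor greater than one, polynomial size suffices up to depth $O(\log n/\log\log n)$. It does not suffice at depth $\omega(\log n\log\log n)$, even for facets with a single positive coefficient. With no bound on the depth these facets require size $2^{\Omega(n/\log n)}$, whereas dynamic programming [12] describes the entire polytope in size $m2^{O(n)}$.

Exponential lower bounds for traveling salesman polytopes are due to Fiorini et al. [6] and Rothvoss [16]. Avis and Tiwary [2] considered the class of comb inequalities. These results do not concern inequalities of the restricted form studied here. Our slack matrices have entries "number of witnesses minus $\varepsilon$", a type that goes back to Hrubeš [15]. For $\varepsilon=1$, Göös, Jain and Watson [8] proved the bound $2^{\Omega(N/\log N)}$ for parity systems of size $N$. For every fixed $\varepsilon\in(0,1)$, Braun and Pokutta [4] proved a bound for matchings, which is $2^{\Omega(\sqrt N)}$ in terms of the number $N$ of edges. Theorem 6.1 attains the first exponent for every fixed $\varepsilon$.

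The proof of that theorem borrows the comparison of inputs with one, three and many witnesses from [16, 4, 8], and the $\mathbb Z_4$ gadget from [9]. We also use the switches of Fortune, Hopcroft and Wyllie [7] and the idea of color coding [1]. For earlier compact formulations that imply lifted cycle inequalities of the ATSP see [10].

Section 2 fixes notation and states the main theorem. Section 3 treats depth zero, and Section 4 gives the upper bounds. Section 5 constructs the facets, Section 6 proves the rank bound, and Section 7 combines the two.

## 2 Notation and Problem Formulation

Let $J=\{1,\dots,n\}$ be the set of jobs and $V=J\cup\{0\}$, where $0$ is the depot. Let $A$ consist of the loop $00$ and all arcs between distinct nodes. The sets $\delta^+(S)$ and $\delta^-(S)$ contain the arcs leaving and entering $S$. We write $x(F)=\sum_{a\in F}x_a$, and $[\cdot]$ for the indicator of a statement.

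A *route* is a dicycle through $0$, possibly the loop. A *tour* is a route visiting all jobs. The one machine polytope $P_n$ is the convex hull of the incidence vectors of routes. A feasible solution assigns a route to each of $m$ machines so that every job is visited exactly once. The convex hull of the feasible solutions is $P_n^m$. Its points $(x^1,\dots,x^m)$ satisfy, for all machines $h$ and jobs $j$,

$$x^h_{00}+x^h(\delta^+(0))=1,\qquad \sum_h x^h(\delta^+(j))=1,\qquad x^h(\delta^-(j))=x^h(\delta^+(j)).\tag{1}$$

We omit $h$ when considering a single machine. For $s\in S\subseteq J$ with $|S|\ge2$, the *v0-cut inequality* is

$$x(\delta^-(s))\le x(\delta^+(S)).\tag{2}$$

Let $S_0\subsetneq\dots\subsetneq S_k=J$ with $k\ge2$, let $s\in S_0$, and let $t_i\in S_i\setminus S_{i-1}$. The *nested conflict inequality* is

$$\sum_{i=1}^k x_{t_is}\le x(A_c),\qquad A_c=\bigcup_{i=1}^k\bigl(\delta^+(S_{i-1})\setminus\delta^-(t_i)\bigr).\tag{3}$$

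More generally, let $s\in J$, $\emptyset\ne T\subseteq V\setminus\{s\}$ and $K\subseteq A\setminus(\delta^-(s)\cup\{00\})$. Suppose that every route entering $s$ from $T$ contains an arc of $K$. Then the *conflict inequality*

$$\sum_{t\in T}x_{ts}\le x(K)\tag{4}$$

is valid for $P_n$. Its *depth* is the cardinality of $R=\{v\in J:0v\in K\}$. Both (2) and (3) have depth zero.

A *relaxation* is a polyhedron $Q$ of nonnegative vectors that contains $P_n^m$. Its *size* is the least number of inequalities in a linear system that projects onto $Q$. Additional variables and equations are not counted. We say that $Q$ *enforces* (4) *within* $\rho$ if $\sum_{t\in T}x^h_{ts}\le\rho\,x^h(K)$ holds on $Q$ for every machine $h$.

**Theorem 2.1** *Fix $\rho>1$. Let $m\ge2$ and $2\le r\le n$. The implied constants depend only on $\rho$.*

(a) *Some relaxation of size $m\,2^{O(r\log r)}n^7$ enforces all conflict inequalities of depth at most $r$ within $\rho$.*

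(b) *Let $r\ge r_0(\rho)$. Suppose a relaxation enforces within $\rho$ all conflict inequalities that have $|T|=1$, have depth at most $r$, and define facets of $P_n^m$. Then its size is $2^{\Omega(r/\log r)}$.*

Part (b) applies in particular to exact enforcement. We use the factorization principle of Yannakakis [17] in the following form.

**Lemma 2.2** (a) *If $Q$ has size $\sigma$, then every matrix of slacks of inequalities valid for $Q$, evaluated at points of $Q$, has nonnegative rank at most $\sigma+1$.*

(b) *Let $\mathcal G$ be a finite family of nonnegative functions on routes. Some relaxation of size at most $m(|\mathcal G|+|A|)$ satisfies, on every machine, each inequality whose slack on routes is a nonnegative combination of $\mathcal G$.*

**Proof.** For (a), lift each point to the defining system. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the $\sigma$ slacks of the system and the constant 1.

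For (b), require on each machine that $x=\sum_C\lambda_Cx^C\ge0$, $\sum_C\lambda_C=1$, and $\sum_C\lambda_Cg(C)\ge0$ for all $g\in\mathcal G$. Here $x^C$ is the incidence vector of the route $C$, and the $\lambda_C$ are unrestricted in sign. ■

## 3 Conflict Inequalities of Depth Zero

**Theorem 3.1** *Every conflict inequality of depth zero follows from nonnegativity, flow conservation, and at most one inequality (2) or (3). In the second case $k=|T|$.*

**Proof.** Consider the digraph $D=(V,A\setminus K)$. Suppose it has no $s$–$0$ path, and let $S$ be the set of nodes reachable from $s$. Then $\delta^+(S)\subseteq K$. So (4) follows from (2), or from flow conservation if $S=\{s\}$.

Otherwise $0\notin T$. Moreover, every $s$–$0$ path of $D$ visits every $t\in T$, since a path avoiding $t$ could be completed by $0t$ and $ts$ to a route avoiding $K$. Number $T$ as $t_1,\dots,t_k$ along one such path. Let $S_{i-1}$ be the set reachable from $s$ in $D-t_i$, and put $S_k=J$.

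The set $S_{i-1}$ contains $t_1,\dots,t_{i-1}$. It contains neither $0$ nor any $t_j$ with $j\ge i$, because from $t_j$ with $j>i$ one could continue to $0$ without visiting $t_i$. Hence the sets are nested as in (3), and $A_c\subseteq K$. This settles $k\ge2$.

For $k=1$ apply (2) to the job $t_1$ and the set $S_0\cup\{t_1\}$. With flow conservation this gives $\sum_{v\in S_0}x_{t_1v}\le x(A_c)$. ■

**Remark 3.2** Put $t_0=s$ and $S_i=\{t_0,\dots,t_i\}$ for $i<k$. Sum (3) over the machines and use (1). For $y=\sum_hx^h$ this yields

$$y_{t_kt_0}+\sum_{i=1}^k y_{t_{i-1}t_i}+2\sum_{i=1}^{k-1}y_{t_it_0}+\sum_{1\le j<i<k}y_{t_it_j}\le k.$$

This is one of the two lifted cycle inequalities $D^\pm_{k+1}$ of [11], an ATSP counterpart of the kind asked for in [13].

**Theorem 3.3** *For every fixed $m\ge2$ it is NP-complete to decide whether a nonnegative rational point satisfying (1) and (2) violates a nested conflict inequality.*

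**Proof.** Membership in NP is clear. The following problem is NP-complete [5, Proposition 6]. Given a digraph $(U,E)$, nodes $p_0,p_1,p_2$ and an integer $b$, decide whether at most $b$ arcs meet all paths from $p_i$ to $p_j$ with $i<j$.

Let $J=U\cup\{s,t_1,t_2\}$ and $w=b+1$. Write $\langle\cdots\rangle$ for the incidence vector of a dicycle. Put $C_1=\langle s,t_1\rangle$, $C_2=\langle s,t_1,t_2\rangle$ and

$$\begin{aligned}x=\sum_{uv\in E}\langle0,u,v,t_1,t_2\rangle+w\bigl(&C_1+C_2+\langle0,s\rangle+2\langle0,t_2\rangle+\langle0,p_2\rangle\\&+\langle0,s,p_0,t_1,t_2\rangle+\langle0,t_1,p_1,t_2\rangle\bigr).\end{aligned}$$

We have the identities

$$C_1+\langle0,s\rangle+\langle0,t_1,p_1,t_2\rangle=\langle0,t_1,s\rangle+\langle0,s,t_1,p_1,t_2\rangle,$$
$$C_2+\langle0,s\rangle+\langle0,t_2\rangle=\langle0,t_2,s\rangle+\langle0,s,t_1,t_2\rangle.$$

So $x-wC_2$ and $x-wC_1$ are nonnegative combinations of routes. The first combination contains $\langle0,t_2\rangle$ with weight $2w$.

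Suppose $x$ violates a conflict inequality of depth zero. Then $C_1$ and $C_2$ both have slack $-1$. Thus the common head of the left-hand arcs is $s$ or $t_1$, and $K$ avoids $st_1$ and $t_1t_2$. Also $t_20\notin K$, for otherwise the slack of $\langle0,t_2\rangle$ would compensate for $C_2$.

The route $\langle0,s,t_1,t_2\rangle$ therefore avoids $K$, so it contains no left-hand arc. It follows that the head is $s$, that $t_1,t_2\in T$, and that $0\notin T$. In particular $x$ satisfies (2).

The left-hand side equals $2w$. The route $\langle0,t_1,s\rangle$ shows that $s0\in K$, and $x_{s0}=w$. Hence the other arcs of $K$ have total value less than $w$. Let $\Pi$ be a path of $(U,E)$ from $p_0$ to $p_1$, from $p_0$ to $p_2$, or from $p_1$ to $p_2$. Consider, respectively, the route

$$\langle0,t_1,s,\Pi,t_2\rangle,\qquad\langle0,t_1,s,\Pi\rangle,\qquad\langle0,t_2,s,t_1,\Pi\rangle.$$

Each arc of this route outside $\Pi$ leaves $0$, enters $s$, or has value at least $w$. So $K$ meets $\Pi$. Since $x=1$ on $E$, the set $K\cap E$ solves the cut problem.

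Conversely, let $F$ solve the cut problem. Let $K$ consist of $F$, the arc $s0$, and all arcs of value zero with tail in $J$ and head different from $s$. An $s$–$0$ path avoiding $K$ and $t_1$ would contain a path in $E\setminus F$ from $p_0$ to $p_1$ or $p_2$. One avoiding $K$ and $t_2$ would contain such a path from $p_0$ or $p_1$ to $p_2$. Thus $T=\{t_1,t_2\}$ and $K$ define a conflict inequality of depth zero. It is violated, as $x(K)\le w+b$. By Theorem 3.1 an inequality (3) is violated.

Finally, scale $x$ so that all degrees are at most one, complete it by the loop, and put it on machine 1. On machine 2 take a convex combination of routes that visits each job $j$ with weight $1-x(\delta^+(j))$. Routes through the level sets of these weights provide one. Leave all other machines idle. ■

## 4 Relaxations for Small Depth

Although (3) is hard to separate, it is easy to enforce. The case $r=0$ of the next theorem covers both (2) and (3).

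**Theorem 4.1** *For each $r\ge0$, an explicit relaxation of size $O(mn^{r+4})$ satisfies all conflict inequalities of depth at most $r$.*

**Proof.** Fix a machine and a job $s$. A *history* is a path $\pi$ ending at $s$ of one of two kinds. Either it starts at $0$ and has at most $r+1$ arcs, or it avoids $0$ and has exactly $r+1$ arcs. For each history introduce a nonnegative $s$–$0$ flow $\varphi^\pi$ of value $\lambda_\pi\ge0$ that avoids the other jobs of $\pi$. Require

$$\sum_{\pi\ni ts}\lambda_\pi=x_{ts}\quad(t\ne s),\qquad\sum_\pi(\lambda_\pi x^\pi+\varphi^\pi)\le x,$$

where $x^\pi$ is the incidence vector of $\pi$. Every route has such a representation.

Let $\pi$ enter $s$ from $T$, and let $P$ be a path in a decomposition of $\varphi^\pi$. If $\pi$ starts at $0$, then $\pi\cup P$ is a route and meets $K$. Otherwise one of the $r+1$ jobs preceding $s$, say $u$, is not in $R$. The route that starts with $0u$ and then follows $\pi$ and $P$ meets $K$, and $0u\notin K$. In both cases $\pi\cup P$ meets $K$. Summing over all these paths gives (4). ■

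To remove $r$ from the exponent of $n$, we record only hash values of the history.

**Proof of Theorem 2.1(a).** Put $\delta=1-1/\rho$ and $c=\lceil r(r+1)/\delta\rceil$. By universal hashing there is a family of $O(n^2)$ maps $\chi:J\to\{1,\dots,c\}$ such that two distinct jobs collide under at most a fraction $1/c$ of them. One may take $v\mapsto((av+b)\bmod p)\bmod c$ for a prime $p\in[n,2n]$ and $a\not\equiv0$. Put $\chi(0)=0$.

Fix $s$ and consider routes $C$ through $s$. Let $u_1,u_2,\dots$ be the successive predecessors of $s$, with $u_i=0$ from the depot on. Let $P$ be the part of $C$ from $s$ to $0$. The following *basic functions* are nonnegative. All indices are at most $r+1$.

- (B1) $1$, $[a\in P]$, $[a\in C\setminus P]$ and $[u_i\ne v]$, for arcs $a$ and nodes $v$.
- (B2) $[u_i\ne v]-[v\text{ lies on }P]$, for jobs $v\ne s$.
- (B3) $[vv'\in C\setminus P]+[u_{i+1}\ne v]+[u_i\ne v']-1$, for jobs $v'$ and nodes $v\ne v'$.
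- (B4) $[u_i\ne v]+[u_{i'}\ne v]-1$, for jobs $v$ and $i\ne i'$.

A *class* is the set of routes through $s$ with given $u_1$ and a given word $\chi(u_2),\dots,\chi(u_{r+1})$, for a given $\chi$. A *cell* is the subset of a class on which one $u_j$ has a given value. Let $\mathcal G$ contain, for every $s$, all products of the indicator of a cell with a basic function. Let it also contain the functions $[a\in C][C\text{ avoids }s]$. Then $|\mathcal G|=O(r^3(c+1)^rn^7)$.

Take a conflict inequality with $|R|\le r$, and define

$$\mathrm{col}_\chi(C)=\sum_{i=1}^{r+1}\sum_{v\in R}[\chi(u_i)=\chi(v)]\,[u_i\ne v].$$

We claim that on each class with $u_1\in T$ the function $|C\cap K|-1+\mathrm{col}_\chi(C)$ is a nonnegative combination of $\mathcal G$. Note that on a class, $\mathrm{col}_\chi$ is a sum of functions $[u_i\ne v]$.

Put $v_1=u_1$. If $v_1\notin R$, let $j=1$. Otherwise let $j$ be the first index with $\chi(u_j)\notin\chi(R)$, and $j=r+2$ if there is none. For $1<i<j$ choose $v_i\in R$ with $\chi(v_i)=\chi(u_i)$. For every $i<j$ the term $[u_i\ne v_i]$ occurs in $\mathrm{col}_\chi$.

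If two of $v_1,\dots,v_{j-1}$ coincide, the claim follows from (B4) and (B1). Otherwise $j\le r+1$, and we split the class into cells according to $v_j:=u_j$, which is not in $R$. If some arc $v_{i+1}v_i$ belongs to $K$, the claim follows from (B3) and (B1).

In the remaining case, let $S$ be the set of nodes reachable from $s$ without using $K$ or a job among $v_1,\dots,v_j$. Then $0\notin S$, since otherwise some route would enter $s$ from $T$ and avoid $K$. Hence

$$|P\cap\delta^+(S)|-1=|P\cap\delta^-(S)|.$$

Every arc of $\delta^+(S)$ belongs to $K$ or enters a job $v_i$. So $|C\cap K|-1+\sum_{v_i\in J}[v_i\text{ lies on }P]$ is a nonnegative combination of (B1). Adding (B2) for these jobs proves the claim.

Now average over $\chi$. The $i$-th summand of $\mathbb E_\chi\mathrm{col}_\chi$ depends only on $u_i$ and is at most $r/c\le\delta/(r+1)$. Thus $[u_1\in T](\delta-\mathbb E_\chi\mathrm{col}_\chi)$ is a nonnegative combination of cell indicators. On routes that do not enter $s$ from $T$, the function $|C\cap K|$ is itself a nonnegative combination of $\mathcal G$. The sum of these parts is

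$$|C\cap K|-\rho^{-1}[C\text{ enters }s\text{ from }T],$$

and Lemma 2.2(b) applies. ■

## 5 Facets with One Positive Coefficient

Let $H$ be a digraph on $U=\{u_1,\dots,u_k\}$ with four distinct terminals $p,p',q,q'$. A *linkage* is a pair of node disjoint paths, one from $p$ to $p'$ and one from $q$ to $q'$.

For $n\ge3k+2$, identify $J$ with the disjoint union of $U$, the set $\{d_l,f_l:0\le l\le k\}$, and a remainder $X$. Put $e=d_0f_0$. The arc set $G(H)$ consists of:

1. the arcs of $H$, a path through all nodes of $X$, and the arcs $0v$ for $v\in X$;
2. the arcs $q'0$ and $0p$, and the paths $p',d_k,\dots,d_0$ and $f_0,\dots,f_k,q$;
3. the *base arcs* $vf_l$, $f_ld_l$ and $d_lv$, for all $l$ and all $v\in U\cup X\cup\{0\}$;
4. the arc $f_kf_1$ and the arcs $d_0d_l$ for $l\ge1$.

**Lemma 5.1** *The routes in $G(H)\cup\{e\}$ that contain $e$ are exactly the unions of $e$, the arcs of item 2, and a linkage of $H$.*

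**Proof.** Suppose such a route contains the path $d_l,\dots,d_0,f_0,\dots,f_l$. This holds for $l=0$. The route passes through $0$, so the successor of $f_l$ and the predecessor of $d_l$ lie outside this path. They must be $f_{l+1}$ and $d_{l+1}$, or $q$ and $p'$ if $l=k$.

The rest of the route therefore leads from $q$ through $0$ to $p'$ within $U\cup X\cup\{0\}$. Within this set no arc leaves $X$. So the rest consists of $q'0$, $0p$ and a linkage. The converse is clear. ■

**Theorem 5.2** *If $H$ has no linkage, there is a set $K\subseteq A\setminus(G(H)\cup\{e\})$ such that $x_e\le x(K)$ is a conflict inequality of depth at most $2k+1$ that defines a facet of $P_n$, and of $P_n^m$ for all $m\ge2$.*

**Proof.** Extend $G(H)$ to a maximal set $G\subseteq A\setminus\{e\}$ such that no route in $G\cup\{e\}$ contains $e$. This is possible by Lemma 5.1. Put $K=A\setminus(G\cup\{e\})$.

By maximality $G$ contains the loop and all arcs into $f_0$ other than $e$. So we have a conflict inequality, and $R\subseteq U\cup\{d_0,\dots,d_k\}$. The route $0,d_0,f_0,f_1,d_1,0$ shows that $0d_0\in K$. Hence the route $0,d_0,0$ is not tight. All routes in $G$ are tight.

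For $m\ge3$ and $n\ge3$, every facet of $P_n$ defines a facet of $P_n^m$ [13, Theorem 5.2]. We treat $P_n$ and $P_n^2$ together, imposing the inequality on machine 1.

Consider an equation satisfied by all tight solutions. For $P_n^2$ these include all tours on machine 2. The affine hull of the tours is given by the degree equations [11]. So (1) allows us to eliminate all variables of machine 2 except its loop. The equation then says that

$$a(C)+\eta\,[C\text{ is a tour}]=a_0$$

for every tight route $C$. For $P_n$ we have the same with $\eta=0$.

Using the equations of machine 1, we make $a$ vanish on the loop and on the spanning arborescence formed by the arcs $0f_l$, $f_ld_l$ and $d_0v$ for $v\in U\cup X$. The loop gives $a_0=0$. We now show that $a$ vanishes on $G$. All routes used for this have at most six jobs, so they are not tours.

*Base arcs.* The route $0,f_l,d_l,0$ gives $a_{d_l0}=0$. For $v\in U\cup X$ and $l\ne l'$, the route $0,f_l,d_l,v,f_{l'},d_{l'},0$ gives $a_{d_lv}+a_{vf_{l'}}=0$. Since $a_{d_0v}=0$ and there are at least three indices, all these coefficients vanish.

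*Other arcs not of the form $d_lf_l$.* Base arcs provide a path from $0$ to any node, and a path from that node to $0$. For $f_l$ and $d_l$ these paths use only the jobs $f_l,d_l$. For a node of $U\cup X$ they use one pair $f_l,d_l$ of our choice. So the arc lies on a route whose other arcs are base arcs, and its coefficient vanishes.

*Arcs $d_lf_l$ with $l\ge1$.* Use the route $0,f_0,d_0,d_l,f_l,f_{l'},d_{l'},0$, where $l'=l+1$, or $l'=1$ if $l=k$.

The set $G$ contains the tour that traverses $X$ and then $f_0,d_0,u_1,f_1,d_1,\dots,u_k,f_k,d_k$. Thus $\eta=0$. By maximality, each $b\in K$ lies on a route in $G\cup\{b,e\}$ that contains $e$. This route is tight, so $a_b=-a_e$. The equation is therefore a multiple of $x_e=x(K)$. ■

## 6 A Bound on the Nonnegative Rank

The notation of this section is independent of the preceding ones. Fix $0<\varepsilon<1$. Choose an odd $k\ge5$ and $0<\delta\le1$ such that

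$$3(1+\delta)^2(1-\varepsilon)+2k^2\Big/\binom k3\le3-2\varepsilon.\tag{5}$$

All implied constants may depend on $\varepsilon$.

Let $\Gamma$ be an expander on $N$ nodes (see [14]). Its degrees are bounded by an absolute constant, and every node set $X$ with $|X|\le N/2$ is left by at least $|X|$ edges. A *color* is a two-element subset of $[k]=\{1,\dots,k\}$. Replace every edge of $\Gamma$ by parallel *copies*, one of each color.

An *input* $\xi=(a,b)$ assigns two elements $a_f,b_f\in\mathbb Z_4$ to every copy $f$. The copy is *on* if $a_f+b_f\in\{2,3\}$, and *off* otherwise. A node is *violated* if an odd number of its incident copies are on, except for one distinguished node, for which the rule is reversed. The number $\kappa(a,b)$ of violated nodes is odd. Since $\Gamma$ is connected, every odd set $Z$ occurs as the set of violated nodes. Let $\mu_Z$ be the uniform distribution on the corresponding inputs.

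**Theorem 6.1** *The matrix with entries $\kappa(a,b)-\varepsilon$ has nonnegative rank $2^{\Omega(N/\log N)}$.*

Fix a nonnegative factorization $\kappa(a,b)-\varepsilon=\sum_{\nu=1}^\sigma A_\nu(a)B_\nu(b)$.

Given an input, put $\tau_f=1$ if $a_f+b_f$ is even and $\tau_f=-1$ otherwise. For a path $P$ of copies, let $\tau^P$ agree with $\tau$ on $P$ and vanish elsewhere. For $i,j\in\mathbb Z_4$ consider the map

$$(a,b)\mapsto(a+i\tau^P,\ b+j\tau^P).\tag{6}$$

It is a bijection, because $\tau$ can be recovered from the image. If $i+j\in\{0,1\}$, it changes the state of no copy. Otherwise it switches exactly the copies of $P$, and so toggles the violation of the two ends of $P$.

The cases $(i,j)=(1,0)$ and $(0,1)$ are involutions preserving every $\mu_Z$. We call them the *$a$-move* and the *$b$-move* along $P$.

**Lemma 6.2** *There is a constant $c_0$ such that, after deleting any set of at most $N/8$ edges from $\Gamma$, some ball of radius $c_0\log N$ has more than $N/2$ nodes.*

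**Proof.** In the remaining graph, grow a ball until the number of edges leaving it is at most one eighth of its size. Remove the ball and repeat. The degrees are bounded, so all radii are $O(\log N)$. The balls partition the nodes, and at most $N/4$ edges of $\Gamma$ join different parts. If all parts had size at most $N/2$, expansion would give at least $N/2$ such edges. ■

We run a random process for $L=\lfloor N/(16c_0\log N)\rfloor$ rounds. Round $l$ proceeds as follows.

1. Delete from $\Gamma$ the paths chosen in earlier rounds, and take a ball $U_l$ as in Lemma 6.2. For all $v,v'\in U_l$ fix a shortest path $P_l(v,v')$ in the remaining graph. These choices depend only on the earlier rounds.
2. Choose the path $P_l(v,v')$ for independent uniform $v,v'\in U_l$.
3. For each color, *record* either the $a$-move or the $b$-move along the copy of this path in that color, deciding by a fair coin.

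The recorded moves act on disjoint sets of copies and commute. Let $p_l(\xi)\in\mathbb R^\sigma_+$ be the expectation of the vector $(A_\nu B_\nu)_\nu$ after applying to $\xi$ a uniformly random subset of the moves recorded before round $l$.

**Lemma 6.3** *Fix a set $Z$ with $|Z|\in\{1,3\}$, a color, and one of the two kinds of moves. Draw a uniform $l\in[L]$, the rounds before $l$, independent uniform $v,v'\in U_l$, and $\xi\sim\mu_Z$. Let $\xi'$ arise from $\xi$ by the move of the given kind along $P_l(v,v')$ in the given color. Then*

$$\mathbb E\|p_l(\xi)-p_l(\xi')\|_1\le\gamma:=12\sqrt{2\ln\sigma/L}.$$

**Proof.** The vector $\bar p_l=p_l/(|Z|-\varepsilon)$ is a probability vector. Let $h_l\in[0,\ln\sigma]$ be its entropy, averaged over the process and over $\xi\sim\mu_Z$.

The vector $\bar p_{l+1}$ is the average of $\bar p_l$ under the moves of round $l$, and these moves preserve $\mu_Z$. So $h_{l+1}-h_l$ is the expected relative entropy of $\bar p_l(\xi)$ with respect to $\bar p_{l+1}(\xi)$. By Pinsker's inequality,

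$$\mathbb E\|\bar p_l(\xi)-\bar p_{l+1}(\xi)\|_1\le\sqrt{2(h_{l+1}-h_l)}.$$

The vector $\bar p_{l+1}$ is invariant under the move recorded in round $l$ for the given color. By the triangle inequality, this move changes $\bar p_l$ in expectation by at most twice the last bound. Prescribing the outcome of the coin costs another factor 2. Multiply by $|Z|-\varepsilon\le3$, average over $l$, and use the concavity of the square root. ■

**Proof of Theorem 6.1.** We show that $\gamma$ is bounded below by a positive constant.

*Local inputs.* Draw a uniform $l\in[L]$ and the rounds before $l$. Then draw uniformly $k$ distinct nodes $v_1,\dots,v_k\in U_l$, and an input $(a,b)\sim\mu_{\{v_1,\dots,v_k\}}$. Denote all these choices by $\omega$.

For a color $c=\{h,h'\}$ with $h<h'$, let $P_c$ be the copy of $P_l(v_h,v_{h'})$ in color $c$. These paths share no copy with each other or with the recorded moves. For vectors $i,j$ over $\mathbb Z_4$, indexed by the colors, put

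$$\xi(i,j)=\Bigl(a+\sum_ci_c\tau^{P_c},\ b+\sum_cj_c\tau^{P_c}\Bigr).$$

The *type* of $(i,j)$ is the symmetric difference of $[k]$ and all colors $c$ with $i_c+j_c\in\{2,3\}$. Suppose the type is $I$. By (6), conditional on all choices except $(a,b)$, the input $\xi(i,j)$ has distribution $\mu_{\{v_h:h\in I\}}$.

The recorded $a$-moves change only the first component of an input, and the recorded $b$-moves only the second. The vectors they add do not depend on $(i,j)$. Therefore, for each $\omega$ and $\nu$, the $\nu$-th entry of $p_l(\xi(i,j))$ factors as

$$w(i,j)=\alpha(i)\beta(j),\qquad\alpha,\beta\ge0.$$

Write $\int$ for $\mathbb E_\omega\sum_\nu$. If $(i,j)$ has type $I$, then

$$\int w(i,j)=|I|-\varepsilon.\tag{7}$$

*Steps.* A *step in color $c$* changes $i_c$ or $j_c$ by $\pm1$ without changing whether $i_c+j_c\in\{2,3\}$. On $\xi(i,j)$ it acts as a move along $P_c$. Consider a step from $(i,j)$ to $(i',j')$, where the type $I$ has size 1 or 3 and $c\cap I=\emptyset$. Then

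$$\int|w(i,j)-w(i',j')|\le16\gamma.\tag{8}$$

Indeed, for large $N$ each value of the tuple $(v_h)_{h\in I\cup c}$ has conditional probability at most $2|U_l|^{-|I|-2}\le16N^{-|I|}|U_l|^{-2}$. At the cost of a factor 16 we may therefore choose the violated nodes independently of the process and of the ends of $P_c$. Then Lemma 6.3 applies.

*Flat sets.* Let $|I|\in\{1,3\}$, and let $\Lambda_I$ be the set of vectors that vanish on all colors meeting $I$. Call $I$ *flat* at $(\omega,\nu)$ if, for each of $\alpha$ and $\beta$, the maximum on $\Lambda_I$ is at most $1+\delta$ times the minimum. We claim that for every $(i,j)\in\Lambda_I^2$ of type $I$,

$$\int w(i,j)\,[I\text{ is not flat}]=O(\gamma).\tag{9}$$

Let $Y$ be the set of pairs reachable from $(i,j)$ by steps in colors disjoint from $I$. All of them have type $I$. In a single color, the steps arrange the eight pairs of one state in a cycle, on which $i_c$ and $j_c$ each take all four values. So every element of $\Lambda_I$ occurs in $Y$ both as a first and as a second component.

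Let $D$ be the sum of the absolute changes of $w$ over all steps within $Y$. By (8), $\int D=O(\gamma)$. Suppose $D<\delta w(i,j)/4$. Then $w\ge\frac34w(i,j)>0$ on $Y$. Each step changes only one of the two factors of $w$. Hence $\ln\alpha$ and $\ln\beta$ each vary on $Y$ by at most $4D/(3w(i,j))\le\delta/3$, and $I$ is flat. Thus $w(i,j)\le4D/\delta$ whenever $I$ is not flat. This proves (9).

*Counting.* Put $w_0=w(0,0)$, so that $\int w_0\le k$. For $|I|\in\{1,3\}$, let $i_I\in\Lambda_I$ be twice the incidence vector of a perfect matching of $[k]\setminus I$. The pair $(i_I,0)$ has type $I$. If $I$ is flat, then $w(i_I,0)$ and $w_0$ differ by a factor of at most $1+\delta$.

Let $n_1$ and $n_3$ be the numbers of flat singletons and flat triples. From (7) and (9) we obtain

$$\binom k3(3-\varepsilon)\le(1+\delta)\int w_0n_3+O(\gamma),\qquad\int w_0n_1\le(1+\delta)k(1-\varepsilon).\tag{10}$$

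Call $(\omega,\nu)$ *exceptional* if two flat triples $I,I'$ intersect in a singleton $\{h\}$ that is not flat. Given such $I$ and $I'$, let $j$ equal 2 on the color $I\setminus\{h\}$ and 0 elsewhere. Then $j\in\Lambda_{I'}$, so flatness of $I$ and $I'$ gives $w_0\le(1+\delta)^2w(i_I,j)$. The pair $(i_I,j)$ lies in $\Lambda_{\{h\}}^2$ and has type $\{h\}$. Summing (9) over the constantly many choices of $I,I'$ gives

$$\int w_0\,[\text{exceptional}]=O(\gamma).$$

Suppose $(\omega,\nu)$ is not exceptional. Then the flat triples containing no flat singleton have pairwise even intersections. Their incidence vectors are orthonormal over $GF(2)$, so there are at most $k$ of them. Hence $n_3\le\binom{k-1}2n_1+k$.

Insert this into (10) and divide by $\binom k3=\frac k3\binom{k-1}2$. With (5) we get

$$3-\varepsilon\le3(1+\delta)^2(1-\varepsilon)+2k^2\Big/\binom k3+O(\gamma)\le3-2\varepsilon+O(\gamma).$$

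Thus $\gamma=\Omega(1)$, and $\ln\sigma=\Omega(L)=\Omega(N/\log N)$. ■

## 7 The Lower Bound

It remains to encode the matrix of Section 6 by linkages. Number the nodes of $\Gamma$ as $1,\dots,N$. An *option* at a node is an assignment of $b$-values to its incident copies. Two options at adjacent nodes *clash* if they disagree on a common copy. There are $O(N)$ options and $O(N)$ clashes. The vectors $b$ correspond exactly to the clash-free choices of one option per node.

**Lemma 7.1** *There is a digraph $H$ with $O(N)$ nodes, four terminals, and a distinct arc $e_o$ for each option $o$, with the following properties.*

(a) *For every $b$, some linkage uses exactly those arcs $e_o$ that belong to the options of $b$.*

(b) *For every linkage there is a $b$ such that the linkage uses $e_o$ for all options $o$ of $b$.*

**Proof.** We use a compressed form of the switches of [7]. List the clashes as $\{o_i^0,o_i^1\}$ for $1\le i\le\ell$. Take nodes $p_i,q_i$ for $1\le i\le\ell+1$. For $i\le\ell$ and $\beta\in\{0,1\}$, take nodes $y_i^\beta,g_i^\beta,h_i^\beta$ and the arcs

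$$p_{i+1}\to h_i^\beta\to y_i^\beta\to p_i,\qquad q_i\to y_i^{1-\beta}\to g_i^\beta\to q_{i+1},\tag{11}$$

together with the *channel* $g_i^\beta\to h_i^\beta$.

Add nodes $c_1,\dots,c_N$, and put $c_0=q_{\ell+1}$. For each option $o$ at a node $v$, add a node $z_o$ and a *track* from $c_{v-1}$ to $c_v$. The track starts with $e_o=c_{v-1}z_o$ and then passes, in some order, through the channels $g_i^\beta h_i^\beta$ with $o_i^\beta=o$. A linkage has to join $p_{\ell+1}$ to $p_1$, and $q_1$ to $c_N$.

For (a), choose for each $i$ a value $\beta$ such that $o_i^\beta$ is not an option of $b$. Use the two paths (11) for this $\beta$. Continue from $c_0$ along the tracks of $b$.

For (b), trace the first path backwards from $p_1$ and the second path forwards from $q_1$. Suppose they have reached $p_i$ and $q_i$, where $i\le\ell$.

- The first path comes from some $y_i^\beta$. So the second continues to $y_i^{1-\beta}$.
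- Since $q_i$ and $p_i$ are occupied, the first path comes from $h_i^\beta$ and the second continues to $g_i^\beta$.
- Since $g_i^\beta$ and $h_i^\beta$ are occupied, the first path comes from $p_{i+1}$ and the second continues to $q_{i+1}$.

Thus, when the second path reaches $c_0$, all nodes $p_i,q_i,y_i^0,y_i^1$ are occupied. So are both ends of one channel of every clash. From then on the second path cannot leave a track before its end. It selects one option per node, and no two of them clash. ■

**Proof of Theorem 2.1(b).** Let $Q$ be a relaxation as in the statement. Apply Section 6 with $\varepsilon=1/\rho$. Choose $N=\Theta(r)$ such that the digraph $H$ of Lemma 7.1 has at most $(r-2)/3$ nodes.

For a vector $a$, obtain $H_a$ from $H$ by deleting $e_o$ whenever $a$ and the option $o$ make the node of $o$ violated. Every $b$ has such an option, so $H_a$ has no linkage by Lemma 7.1(b). Put $K_a=A\setminus(G(H_a)\cup\{e\})$.

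Theorem 5.2 supplies a facet $x_e\le x(K)$ of $P_n^m$ with $K\subseteq K_a$ and depth at most $r$. Since the points of $Q$ are nonnegative, $Q$ satisfies

$$x^1(K_a)-\varepsilon x^1_e\ge0.\tag{12}$$

For a vector $b$, take the linkage of Lemma 7.1(a) and turn it into a route $C_b$ by Lemma 5.1. Put $C_b$ on machine 1 and the remaining jobs on machine 2. This route contains $e$ and exactly $\kappa(a,b)$ arcs of $K_a$. The slack of (12) at this solution is therefore $\kappa(a,b)-\varepsilon$. Lemma 2.2(a) and Theorem 6.1 show that $Q$ has size $2^{\Omega(r/\log r)}$. ■

Two gaps remain. The exponents in Theorem 2.1 differ by a factor of order $\log^2r$. For exact enforcement the lower bound still holds, but we do not know whether the size in Theorem 4.1 can be reduced to $f(r)\,m\,n^{O(1)}$ for some function $f$.
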